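# Error-free base-calling in polynomial time up to the diffusion limit

Claude

*Autonomous unpublished manuscript*

## **Abstract**

Diffusion widens the peaks of a Sanger sequencing trace until its bases can no longer be read. We locate this limit, and reach it efficiently, in a calibrated version of the spike-convolution model. The bases are independent and uniform. The peaks are Gaussian, with unit area, unit spacing and a known variance that is affine in the position. The noise is white with level $\sigma=e^{-L}\to0$, and the fragment length $M$ lies between $L$ and $\exp(L^{1/7})$. Put $\lambda_*=(2L)^{3/2}/(\pi\log4)$. For each fixed small $\varepsilon>0$ we give a base-caller that uses polynomially many arithmetic operations and, with probability tending to one, makes no error among the bases of width at most $(1-\varepsilon)\lambda_*$. On a long stretch of bases of width at least $(1+\varepsilon)\lambda_*$, every base-caller has an error rate bounded away from zero. To first order, therefore, neither exactness nor polynomial running time costs any read length. The main step turns an average bound on the entropy of the posterior distribution into exponential tail bounds for a sequential search.

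**Running title: Error-free base-calling**

**Key words and phrases: base-calling, deconvolution, diffusion, exact recovery, read length, resolution, sequential decoding, spike-convolution model.**

# 1 Introduction

A Sanger sequencer reports each base of a DNA fragment as a peak in one of four colors. Later peaks are wider, and eventually many of them overlap. Li (2001) modeled the color-corrected trace as a spike train convolved with a point spread function. He found empirically that the squared width grows roughly linearly along the trace. He also argued that the usual notion of resolution is inadequate, since it ignores the noise level and involves only two peaks.

This leads to a question about the whole trace. At a given noise level, how far can the bases be read without a mistake, and can an efficient procedure read that far?

We answer it in the calibrated case, where the locations, areas and widths of the Gaussian peaks are known and the independent, uniformly distributed bases are the only unknowns. Suppose that the $j$th peak has variance $Dj$ and that the noise level $\sigma$ tends to zero. The read length is then asymptotic to

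$$N_*=\frac{2\log^3(1/\sigma)}{\pi^2(\log2)^2D}. \tag{1}$$

For fixed $\varepsilon$, and fragments whose length is in the range given in the abstract, a polynomial-time procedure calls all of the first $(1-\varepsilon)N_*$ bases correctly with high probability. On long stretches past $(1+\varepsilon)N_*$, no procedure has even a vanishing error rate.

The number $N_*$ marks the point where the Gaussian capacity of the trace falls to two bits per base. The difficulty is to attain this bound exactly and efficiently. The blur is a fixed, highly structured matrix, and the DNA carries no error-correcting code. Moreover, one wrong call leaves a residual far above the noise, so a sequential procedure cannot afford even rare errors.

Section 2 presents the model, earlier work and the strategy. Section 3 gives the algorithm, the main theorem and the central argument. The supporting proofs are in Section 4.

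# 2 Sequencing traces and base-calling

## 2.1 A calibrated spike-convolution model

A fragment has $M$ independent bases, each uniform on $\{A,C,G,T\}$. Base $j$ adds to the channel of its color the normal density $w_j$ with mean $j$ and variance

$$\lambda_j^2=\lambda_0^2+Dj>0 .$$

Here $D\ge0$ is fixed, while $\lambda_0\ge0$ may depend on $\sigma$. The case $D=0$ is that of a constant width. Each channel is observed in independent Gaussian white noise of level $\sigma=e^{-L}$. The parameters $\sigma,\lambda_0,D$ are known.

The sum of the four channels carries no information about the bases. The three contrasts orthogonal to it, with coefficients $\pm1$, encode base $j$ as a vertex $X_j$ of the tetrahedron

$$\mathcal X=\{(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1)\}.$$

The observation is therefore equivalent to

$$dY(x)=\sum_{j=1}^M X_jw_j(x)\,dx+2\sigma\,dB(x),\qquad x\in\mathbb R, \tag{2}$$

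where $B$ is a standard three-dimensional Brownian motion. The vectors $y_j=\int w_j\,dY$ are sufficient statistics. We write $\Gamma_{jk}=\int w_jw_k$. Running time means the number of real arithmetic operations and comparisons, given $y$ and $\Gamma$.

## 2.2 Earlier work

The parametric deconvolution of Li and Speed (2000) and Li (2001) estimates unknown heights and locations, and its asymptotics keep the number of spikes fixed. Super-resolution theory, as in Donoho (1992) and Candès and Fernandez-Granda (2013), relies on sparsity or separation. Near (1), the number of peaks within one width tends to infinity.

The closest results concern mean-based trace reconstruction. The mean output of a deletion channel is a string blurred by binomial peaks whose variance is proportional to position. De, O'Donnell and Servedio (2017) and Nazarov and Peres (2017), using estimates of Borwein and Erdélyi (1997), showed that precision $\exp(-\Theta(n^{1/3}))$ is necessary and sufficient to recover every string of length $n$. The first of these papers also obtains recovery by linear programming at a precision of this order. Thus the cubic order in (1) is known for that related model. The constants in the upper and lower bounds are not matched. For random sequences in model (2), we show that an efficient procedure attains the optimal constant.

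Levinson and Markel (2020) and Levinson and Viviano (2026) recover binary and integer signals from few Fourier coefficients by combinatorial and lattice methods. Papailiopoulos (2026) proves that exact binary recovery has no first-order computational gap for a square matrix with independent Gaussian entries. Our matrix has no randomness to exploit. In this respect the problem resembles that of Reed–Muller codes, where the step from vanishing bit error (Reeves and Pfister, 2024) to vanishing block error (Abbe and Sandon, 2023) needed separate ideas.

## 2.3 A strategy of base-calling

At width $\lambda$, frequency $\omega$ supplies about $(L-\lambda^2\omega^2/2)_+$ nats of precision. Each contrast can therefore carry about

$$C(\lambda)=\frac1{2\pi}\int\Big(L-\frac{\lambda^2\omega^2}2\Big)_+d\omega=\frac{(2L)^{3/2}}{3\pi\lambda} \tag{3}$$

nats per base. The equation $3C(\lambda)=\log4$ gives

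$$\lambda_*=\frac{(2L)^{3/2}}{\pi\log4}.$$

We keep Li's division of base-calling into preprocessing and decision. The preprocessing is a ridge deconvolution followed by a causal filter. The decision is a short tree search, in the tradition of sequential decoding (Wozencraft, 1957).

The analysis starts from a weak fact: the filtered data leave only $o(n)$ entropy in $n$ letters. We prove it by adapting the entropy-growth argument of Hochman (2014). This fact gives neither an error probability small enough for sequential use nor a polynomial bound on the search.

To obtain both, we suppose that confusions have polynomially small probability. We show that the freedom in a confusion lies in a small set of sites that is cheap to describe, in the spirit of the container method (Balogh, Morris and Samotij, 2015). We then enlarge the source slightly and use a coupling of Marton (1996) to make the confusion typical. Composing many translated confusions contradicts the weak fact.

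# 3 Sequential base-calling and the diffusion limit

We begin with notation. Logarithms are natural. Entropy, differential entropy, mutual information and relative entropy are written $H$, $h$, $I$ and $\mathrm{KL}$. The maximum norm on $\mathbb R^3$ is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $|\Delta|_0$ is the number of nonzero terms of a sequence $\Delta$. Auxiliary sequences are indexed from zero and identified with their generating polynomials. Scalar matrices act separately on the three coordinates. The positive constants $c,K$ may change from line to line.

**Theorem 3.1** *In model (2), fix $D\ge0$, $0<\varepsilon<1/2$ and $a>0$. There are $c,K>0$ such that the following hold for all sufficiently small $\sigma$, all $\lambda_0$, and all $M$ with $L\le M\le\exp(L^{1/7})$.*

1. *Algorithm 3.1 uses at most $M^K$ operations. With probability at least $1-M^{-a}$, it correctly calls every base $j$ with $\lambda_j\le(1-\varepsilon)\lambda_*$.*
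2. *On any stretch of at least $L^{5/2}$ consecutive bases with $\lambda_j\ge(1+\varepsilon)\lambda_*$, every base-caller has an expected fraction of errors at least $c$.*

## 3.1 The base-calling algorithm

Set

$$C=\frac{(1+\varepsilon)\log4}{3},\qquad G(z)=\exp\Big(C\,\frac{1+z}{1-z}\Big).$$

Then $\log4<3C<3C((1-\varepsilon)\lambda_*)$, and the gaps do not depend on $\sigma$. Multiplication by $G$ modulo $z^n$ is a lower triangular Toeplitz matrix $G_n$ with diagonal $e^C$. We drop the subscript when the length is clear. Define

$$\mathcal K(n,B)=\{\Delta\in(\mathbb Z^3)^n:\ |(G\Delta)_r|\le B\text{ for all }r<n\}.$$

A prefix of length $m$ of a member of $\mathcal K(n,B)$ lies in $\mathcal K(m,B)$. A sequence that vanishes before $j$ lies in $\mathcal K(n,B)$ exactly when its tail from $j$ lies in $\mathcal K(n-j,B)$.

**Algorithm 3.1 Sequential base-calling.**

*Let $t=\lceil\log^3M\rceil$, and let $K_1=K_1(\varepsilon,a)$ be a large constant. Draw independent uniform dummy bases $X_{M+1},\dots,X_{M+t}$. For $j=1,2,\dots$, as long as $j\le M$ and $\lambda_j\le(1-\varepsilon)\lambda_*$, do the following.*

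1. *Deconvolution: subtract from $(y_k)_{k\ge j}$ the contributions of the bases already called. Multiply the result by $(4\sigma^2I+\Gamma^{(j)})^{-1}$, where $\Gamma^{(j)}=(\Gamma_{kl})_{j\le k,l\le M}$. Append the dummy bases, and let $\tilde X$ consist of the first $t$ terms.*
2. *Search: for $r=1,\dots,t$, list all $x\in\mathcal X^r$ with $|(G(x-\tilde X))_k|\le t$ for every $k<r$. Obtain each list by testing the four extensions of each member of the preceding list. Stop if a list is empty or has more than $M^{K_1}$ members.*
3. *Decision: call base $j$ as the first letter of any member of the last list.*

The next two propositions justify these steps.

**Proposition 3.1** *Under the conditions of Theorem 3.1, suppose that step 1 is run with the true values of $X_1,\dots,X_{j-1}$. Write $X=(X_j,\dots,X_{j+t-1})$. Then, with probability at least $1-e^{-ct}$, we have $|(G(\tilde X-X))_k|\le t$ for all $k<t$.*

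**Proposition 3.2** *Let $X$ be uniform on $\mathcal X^t$, and put $\mathcal L_r=\{x\in\mathcal X^r:x-X_{<r}\in\mathcal K(r,2t)\}$. There is $c=c(\varepsilon)>0$ such that, for all large $t$, all $r\le t$ and all $u\ge t^{1/5}$,*

$$P(\#\mathcal L_r\ge e^u)\le e^{-cu},\qquad P(x_0\ne X_0\text{ for some }x\in\mathcal L_t)\le\exp(-ct^{2/5}).$$

**Proof of Theorem 3.1, part 1:** Consider each round run with the true earlier bases. On the event of Proposition 3.1, the $r$th list contains the true prefix and is contained in $\mathcal L_r$. Apply Proposition 3.2 with $u=K_1\log M$. The probability that any round stops or errs is at most

$$M\big(e^{-ct}+tM^{-cK_1}+\exp(-ct^{2/5})\big).$$

Since $t^{2/5}\ge(\log M)^{6/5}$, this is at most $M^{-a}$ for $K_1=(a+2)/c$ and large $M$. Outside this event, induction on $j$ shows that the actual run makes the same correct calls. The operation count follows from the cap on the lists. ∎

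## 3.2 Why wrong candidates die out

We need sources slightly richer than the uniform law $p_0$ on $\mathcal X$. The symmetries of the tetrahedron preserve $\mathbb Z^3$ and act irreducibly on $\mathbb R^3$. Let $\mathcal P$ be the class of laws $p$ on $\mathbb Z^3$ that are invariant under them and satisfy

$$H(p)<3C,\qquad c\le(1+|x|)^6p(x)\le K\ \text{ for some }c,K>0.$$

Let $q$ be a mixture of the point mass at zero and, with small positive weight, the law proportional to $(1+|x|)^{-6}$. If $p\in\mathcal P\cup\{p_0\}$ and the weight is small enough, then $\hat p=p*q$ belongs to $\mathcal P$. Indeed $H(\hat p)\le H(p)+H(q)$, and the convolution has tails of order $(1+|x|)^{-6}$. We call $\hat p$ an *enrichment* of $p$.

The following three facts are proved in Section 4. The first is the weak entropy bound.

**Proposition 3.3** *Fix $p\in\mathcal P$ and $A>0$. Uniformly over pairs $(X,X')$ such that $X'$ has law $p^n$ and $X'-X\in\mathcal K(n,n^A)$, we have $H(X'\mid X)=o(n)$.*

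The second says that a first disagreement forces further disagreements at every larger scale.

**Proposition 3.4** *For each $b$ there is $s_0=s_0(b,C)$ with the following property. Fix $A$ and let $t$ be sufficiently large. If $\Delta\in\mathcal K(t,t^A)$, all $|\Delta_j|\le b$, and $\Delta_0\ne0$, then $\Delta$ has at least $s^{2/5}$ nonzero terms in $[0,s)$ whenever $s_0\le s\le t$.*

The third says that enrichment converts disagreements into entropy. A pair $(X,X')$ is *exchangeable* if $(X',X)$ has the same law.

**Proposition 3.5** *Fix $p\in\mathcal P\cup\{p_0\}$, an enrichment $\hat p=p*q$, and $b\ge1$. There are $\kappa,K>0$, independent of $n$, with the following properties. Let $(X,X')$ be an exchangeable pair of sequences of length $n$, with $\Delta=X'-X$ bounded and $\mathcal E=\mathrm{KL}(\mathrm{law}(X)\,\|\,p^n)$ finite.*

1. *If $\xi\sim q^n$ is independent of the pair, then*
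$$H(\Delta\mid X+\xi)\ge H(\Delta\mid X)+\kappa\,E\#\{j:0<|\Delta_j|\le b\}-\mathcal E .$$
2. *If all $|\Delta_j|\le b$, then $\Delta$ can be coupled with some $X^*\sim\hat p^{\,n}$ so that*
$$H(X^*\mid X^*+\Delta)\ge H(\Delta\mid X)+\tfrac\kappa2E|\Delta|_0-K\mathcal E .$$

The next result is the central step, and we prove it here.

**Theorem 3.2** *Fix $p\in\mathcal P$, $b$ and $A$, and let $t$ be sufficiently large. Suppose that $(X,X')$ is exchangeable, $X\sim p^t$, and $\Delta=X'-X$ lies in $\mathcal K(t,t^A)$ with all $|\Delta_j|\le b$. Then $P(\Delta_0\ne0)\le t^{-2}$.*

**Proof:** Suppose that $P(\Delta_0\ne0)>t^{-2}$. Fix an enrichment $\hat p$ of $p$, and take $\kappa$ from Proposition 3.5. Let $s$ be a large power of two, to be fixed independently of $t$. In Steps 1 and 2 the constants do not depend on $s$.

*Step 1: choosing a scale.* Let $N(m)$ count the nonzero terms of $\Delta$ in $[0,m)$. When $\Delta_0\ne0$, some power of two $n\in[\sqrt t,t/4]$ satisfies $N(2n)\le64N(n/2)$. Otherwise successive quadruplings of $n$ would give $N(t)\ge t^{3/2}/512>t$. Hence there are fixed numbers $n$ and $W$ such that the event

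$$\Delta_0\ne0,\qquad N(n/2)=W,\qquad N(2n)\le64W \tag{4}$$

has probability at least $t^{-4}$. Proposition 3.4 gives $W\ge ct^{1/5}$.

*Step 2: a small set that determines the difference.* Consider the dyadic intervals $J\subset[0,n)$ of length $|J|\ge s$. Call $J$ *heavy* if $\Delta$ has at least $|J|^{1/3}$ nonzero terms in $J\cup(J+|J|)$. On (4) the root $[0,n)$ is heavy, by Proposition 3.4. Let $T$ be the tree of heavy intervals all of whose ancestors are heavy.

There are at most $128W\ell^{-1/3}$ heavy intervals of length $\ell$. So $T$ has at most $KWs^{-1/3}$ vertices. There are at most $4^k$ binary trees with $k$ vertices. We may therefore fix $T$ as well, and retain an event $\Omega$ with

$$\log\frac1{P(\Omega)}\le K\log t+KWs^{-1/3}. \tag{5}$$

Let $S$ be the union of the intervals of length $s$ in $T$. Then $\#S\le KsW$.

We claim that, for each $m\le n$, two values $\Delta,\Delta'$ arising on $\Omega$ that agree on $S\cap[0,m)$ agree on $[0,m)$. Otherwise their first disagreement is at some $j\notin S$. The largest of our dyadic intervals $J$ that contains $j$ and is not in $T$ is heavy for neither sequence. Thus $\Delta-\Delta'$ has fewer than $2|J|^{1/3}$ nonzero terms in $[j,j+|J|)$. But its tail from $j$ lies in $\mathcal K(t-j,2t^A)$, where $t-j\ge t/2$. By Proposition 3.4 it has at least $|J|^{2/5}$ nonzero terms there. For large $s$ this is a contradiction, and the claim follows.

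*Step 3: a reversible move.* The event $\Omega$ depends only on the support of $\Delta$, so the pair is still exchangeable given $\Omega$. Restrict this conditioned pair to $[0,m)$, where $n/2\le m\le n$. Its relative entropy $\mathcal E$ is at most (5), and $|\Delta|_0\ge W$. Fix $s$ large. Part 2 of Proposition 3.5 then gives $X^*\sim\hat p^{\,m}$ and $\Xi=X^*+\Delta$ with

$$H(X^*\mid\Xi)\ge\kappa W/4 .$$

Given $\Xi$, draw an independent copy $X^{**}$ of $X^*$. The transition $X^*\to X^{**}$ is reversible for $\hat p^{\,m}$. Its increment is the difference of two values of $\Delta$. It therefore lies in $\mathcal K(m,2t^A)$, has at most $128W$ nonzero terms, and is bounded by $2b$.

By Step 2, $X^*$ is determined by $\Xi$, $X^{**}$ and the increment on $S$. So the increment on $S$ has entropy at least $\kappa W/4$. If it has $\nu$ nonzero terms on average, its entropy is at most $\nu\log(K\,\#S/\nu)$. Since $\#S\le KsW$, we obtain $\nu\ge c_1W$, with $c_1>0$ independent of $t$ and $m$.

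*Step 4: many moves.* Start from $X^{(0)}\sim\hat p^{\,n}$ and make $k=\lceil\rho n/W\rceil$ moves, where $\rho>0$ is a small constant. For move $l$, choose $i_l$ uniformly from $\{0,\dots,n/2\}$ and apply Step 3 on $[i_l,n)$. This chain is stationary and reversible, so $(X^{(0)},X^{(k)})$ is exchangeable.

The set of sites changed before move $l$ is independent of $i_l$. So is the set changed after it, because $X^{(l)}$ has law $\hat p^{\,n}$ for every value of $i_l$. Hence the expected number of sites in $S+i_l$ changed by the other moves is at most

$$\frac{\#S\cdot128W(k-1)}{n/2}\le256\rho\,\#S .$$

For small $\rho$ this is at most $c_1W/2$. The expected number of sites changed exactly once is then at least $kc_1W/2\ge c_1\rho n/2$.

Put $\Delta^\dagger=X^{(k)}-X^{(0)}$. Enrich $\hat p$ once more, with noise $\xi$, and apply part 1 of Proposition 3.5 with bound $2b$ and $\mathcal E=0$. We get

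$$H(X^{(k)}+\xi\mid X^{(0)}+\xi)=H(\Delta^\dagger\mid X^{(0)}+\xi)\ge cn .$$

However, $\Delta^\dagger\in\mathcal K(n,2kt^A)\subset\mathcal K(n,n^{2A+2})$. By Proposition 3.3 the left side is $o(n)$. As $n\ge\sqrt t$, this is a contradiction for large $t$. ∎

**Proof of Proposition 3.2:** Fix an enrichment $\hat p$ of $p_0$. We first show that, if $r\le t$, $X^*\sim\hat p^{\,r}$, and $\Delta\in\mathcal K(r,t^3)$ has all $|\Delta_j|\le2$, then under any coupling

$$H(X^*\mid X^*+\Delta)\le Kt^{1/6}. \tag{6}$$

Write $\Xi=X^*+\Delta$. Given $(X^*_{<j},\Xi)$, draw an independent copy $X^{**}$ of $X^*$. The two tails from $j$ form an exchangeable pair with marginal $\hat p^{\,r-j}$. Their difference is bounded by $4$ and lies in $\mathcal K(r-j,2t^3)$. If $r-j\ge t^{1/6}$, Theorem 3.2 with $A=19$ gives

$$H(X_j^*\mid X^*_{<j},\Xi)\le H(X_j^*-X_j^{**})\le K(r-j)^{-3/2}.$$

For the other $j$ this entropy is bounded by a constant. Summing proves (6).

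Now cut $\mathbb R^{3r}$ into cubes of side $t^3$, and put $x,x'\in\mathcal X^r$ in the same *cell* if $Gx$ and $Gx'$ lie in the same cube. Translate the grid uniformly at random. For each $X$, the list $\mathcal L_r$ lies within the cell of $X_{<r}$ with probability at least $1-12/t\ge1/2$. It is therefore enough to prove both bounds with this cell in place of the list, for an arbitrary fixed grid.

By (6) and part 2 of Proposition 3.5, every exchangeable pair $(X,X')$ with values in a common cell satisfies

$$H(X'\mid X)+\tfrac\kappa2E|X'-X|_0\le Kt^{1/6}+K\,\mathrm{KL}(\mathrm{law}(X)\,\|\,p_0^r). \tag{7}$$

Let $X$ be uniform, and let $X'$ be an independent uniform member of its cell. First condition on the cell having at least $e^u$ members, an event of probability $\pi_1$. Then (7) gives $u\le Kt^{1/6}+K\log(1/\pi_1)$. This proves the first bound.

Next take $r=t$ and condition instead on $X_0'\ne X_0$, an event of probability $\pi_2$. On it $|X'-X|_0\ge t^{2/5}$ by Proposition 3.4, so (7) gives $\pi_2\le\exp(-c't^{2/5})$. If the cell has fewer than $e^u$ members and one of them starts differently from $X$, then $X'$ is such a member with probability at least $e^{-u}$. The second probability is thus at most $\pi_1+e^u\pi_2$. Take $u=c't^{2/5}/2$. ∎

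## 3.3 Discussion and examples

With $\lambda_0=0$ and $D>0$, Theorem 3.1 gives the read length $\lambda_*^2/D$, which is (1).

The theorem can also be expressed through the resolution of adjacent peaks, $1/(2\sqrt{2\log2}\,\lambda)$, in equation (12) of Li (2001). Searching for separate bumps fails at a resolution near $1/2$, whatever the noise. In model (2) the critical resolution is

$$\frac{\pi\sqrt{\log2}}{4}\,\big(\log(1/\sigma)\big)^{-3/2}.$$

It is the same for error-free calling in polynomial time as for calling with a vanishing error rate and unlimited time.

An example shows why Proposition 3.2 must use the randomness of the bases. By Euler's pentagonal number theorem, $\phi(z)=\prod_{k\ge1}(1-z^k)$ has coefficients $0,\pm1$, of which $O(\sqrt t)$ are nonzero below degree $t$. It satisfies the classical identity

$$\phi(e^{-v})=\sqrt{2\pi/v}\,\exp\Big(\frac v{24}-\frac{\pi^2}{6v}\Big)\phi(e^{-4\pi^2/v}).$$

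Take $\operatorname{Re}v=1/t$ and $|\operatorname{Im}v|\le\pi$. Where $\operatorname{Re}(1/v)\ge1$, the identity and $2C<\pi^2/6$ give $|G\phi|\le K\sqrt t$. Elsewhere $|G|\le K$ and $|\phi|\le K\sqrt t$. By Cauchy's formula, $(x'-x)\phi$ truncated to length $t$ lies in $\mathcal K(t,K\sqrt t)$ for any letters $x,x'$. Hence $\mathcal L_t$ contains a wrong first letter with probability at least $4^{-K\sqrt t}$. In particular, the exponent $2/5$ cannot be replaced by one above $1/2$.

The theorem has limits. The degree of the polynomial running time depends on $\varepsilon$ and $a$, and the proof gives no useful value for it. Exact calibration and independence of the bases are assumed throughout. We make no claim for unknown heights, spacings or widths, and (1) is not a numerical prediction for an actual instrument.

# 4 Appendix

**Proof of Proposition 3.1:** Work in one coordinate. The ridge error is linear in independent random signs and standard normals, and has covariance $(I+\Gamma^{(j)}/4\sigma^2)^{-1}$. The dummy bases contribute no error. Any linear form in the error is sub-Gaussian, with its variance as parameter. By duality it suffices to show that

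$$\|P\|^2+P^T\Gamma^{(j)}P/4\sigma^2\le1\quad\Longrightarrow\quad|(GP)_k|\le K\sqrt t\quad(k<t). \tag{8}$$

Indeed, each of the $3t$ errors then has variance at most $Kt$ and exceeds $t$ in modulus with probability at most $2e^{-ct}$.

By Cauchy's formula, (8) follows from the bound $|G(z)P(z)|\le K\sqrt t$ at $z=e^{-v}$, where $v=1/t+i\theta$ and $|\theta|\le\pi$. Fix a small $c_0>0$. For $|\theta|\ge c_0t^{-1/2}$ we have $|G(z)|\le K$ and $|P(z)|\le K\sqrt t$.

For the remaining $\theta$, put $\psi(\zeta)=\zeta-D\zeta^2/2$. If $c_0$ is small, then $v=\psi(\zeta)$ for some $\zeta=v+O(|v|^2)$ with $\operatorname{Re}\zeta\ge1/(2t)$. Moreover,

$$\log|G(z)|=C\operatorname{Re}\coth(v/2)=2C\operatorname{Re}(1/\zeta)+O(1). \tag{9}$$

The map $e^{-\psi}$ sends the strip $0<\operatorname{Re}\zeta<1/(1+D)$ into the unit disc. Let $f=P(e^{-\psi})$, and let $\mu$ be harmonic measure on the boundary of the strip, seen from $\zeta$. The Poisson integral of $|P|^2$ in the disc, composed with $e^{-\psi}$, is a bounded harmonic majorant of $|f|^2$. Hence $\int|f|^2d\mu\le Kt$, and

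$$\int\log_+|f|\,d\mu\le\tfrac12\log(1+Kt).$$

Put $\lambda=(1-\varepsilon)\lambda_*$ and $\omega_*=\sqrt{2L}/\lambda=O(1/L)$. By Parseval's identity,

$$P^T\Gamma^{(j)}P=\frac1{2\pi}\int e^{-\lambda_j^2\omega^2}|f(i\omega)|^2d\omega. \tag{10}$$

Since $\lambda_j\le\lambda$, the function $g(\omega)=e^{L-\lambda^2\omega^2/2}|f(i\omega)|$ has $\int g^2\le8\pi$. Thus $\int_{|\omega|\le\omega_*}\log_+g=O(L^{-1/2})$.

We have $t=O(L^{3/7})$, so $\omega_*=o(|\zeta|)$, and also $\zeta\to0$. The Poisson kernel of the strip then shows that $\mu$ has density $(1+o(1))\pi^{-1}\operatorname{Re}(1/\zeta)=O(t)$ at $i\omega$, uniformly for $|\omega|\le\omega_*$. Subharmonicity and (3) give

$$\log|P(z)|\le\int\log|f|\,d\mu\le-(2C(\lambda)+o(1))\operatorname{Re}(1/\zeta)+\tfrac12\log(1+Kt)+o(1).$$

Adding (9) and using $C<C(\lambda)$ completes the proof. ∎

For Proposition 3.3 we need the following lemma. Its second part says that a thin set of blocks retains almost all of $\log\det G_n=Cn$, even when each site is allowed only a bounded share.

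**Lemma 4.1**

1. *All but $K\sqrt n$ singular values of $G_n$ are at most $1+1/n$.*
2. *Let $n=\ell Rm$, and let $J$ be the union of the $\ell$ blocks $[kRm,kRm+m)$, $0\le k<\ell$. For $j\in J$, let $e^{c_j}$ be the distance from column $j$ of $G_n$ to the span of the later columns indexed by $J$. For every integer $R\ge2$ and every $\eta>0$ there are $\ell$ and $T$ such that, for all large $m$,*
$$\sum_{j\in J}\min(c_j,T)\ge(C-\eta)n .$$

**Proof:** Put $\rho=n^{-1/2}$. Compute the coefficients of $GP$ by integrating around the boundary of $\{|z|<1,\ |z-1|>\rho\}$. This gives $G_n=U+V$. The matrix $U$ comes from the unit circle, where $|G|=1$, so $\|U\|\le1$. The matrix $V$ comes from the small arc $\gamma$:

$$(VP)_r=\frac1{2\pi i}\int_\gamma G(z)P(z)z^{-r-1}dz,\qquad\|VP\|\le e^{K\sqrt n}\max_\gamma|P|.$$

Suppose that $P$ is supported on $r+1$ consecutive sites and vanishes to order $d\ge e\rho r$ at $1$. After removing a power of $z$, we have $|P|\le\sqrt n\,e^d\|P\|$ on $|z-1|=d/r$. The Schwarz lemma gives

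$$\|G_nP\|\le\big(1+e^{K\sqrt n}(e\rho r/d)^d\big)\|P\|. \tag{11}$$

Taking $r=n-1$ and $d$ a large multiple of $\sqrt n$ proves part 1.

For part 2, let $Q=G_n^TG_n$. Jacobi's identity for complementary minors gives

$$\sum_{j\in J}c_j=\tfrac12\log\det Q_J=Cn+\tfrac12\log\det(Q^{-1})_{J^c}. \tag{12}$$

Let $\alpha$ vanish on $J$, and write $\alpha=G_n^Tu$, so that $\alpha^TQ^{-1}\alpha=\|u\|^2$. The entries of $V^Tu$ are the values at integers of the entire function

$$f(x)=\frac1{2\pi i}\int_\gamma G(z)z^x\sum_ru_rz^{-r-1}dz .$$

We have $|f(x)|\le e^{K\sqrt n}\|u\|$ for complex $|x|\le2n$. On $J$ we have $|f|\le\|u\|$, because $U^Tu+V^Tu$ vanishes there.

In each period of length $Rm$, interpolate $f$ at $d=\lceil K\sqrt n/\log\ell\rceil$ sites of the block, with spacing $\lfloor m/d\rfloor\ge m/(2d)$. Hermite's formula on $|x|=2n$ bounds the remainder on that period by $2\ell^{-d}e^{K\sqrt n}\|u\|\le2\|u\|$. Lagrange's formula bounds the interpolant by

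$$\frac{(4Rd)^{d-1}}{(d-1)!}\|u\|\le(4eR)^d\|u\| .$$

Hence $\|\alpha\|\le4\sqrt n(4eR)^d\|u\|$, which bounds every eigenvalue of $(Q^{-1})_{J^c}$ from below. By part 1 and interlacing, all but $K\sqrt n$ of these eigenvalues are at least $(1+1/n)^{-2}$. So (12) is at least

$$Cn-Kn\,\frac{\log(4eR)}{\log\ell}-o(n).$$

Fix $\ell$ so that the second term is at most $\eta n/3$.

It remains to bound the large $c_j$. Suppose that $j$ is followed by $r\ge1$ sites in its block. Put $\Lambda=\log(en/r)$ and $d=\lceil K_0\sqrt n/\Lambda\rceil$. For large $K_0$ we have $e\rho r/d\le e^{-\Lambda/2}$, so the factor in (11) is at most $2$.

The orthonormal discrete Chebyshev polynomials on $\{0,\dots,r\}$ satisfy

$$\pi_k(0)^2=\frac{(2k+1)\,r!^2}{(r+k+1)!\,(r-k)!};$$

see Szegő (1975, Section 2.8). These terms telescope, giving $1-\sum_{k<d}\pi_k(0)^2=r!^2/((r+d)!(r-d)!)$. Suppose that $r\ge2d$. Project the first coordinate vector orthogonally to the polynomials of degree below $d$, and rescale. This gives $P$ on $[j,j+r]$ with $P_j=1$, a zero of order $d$ at $1$, and

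$$\|P\|^2=\frac{(r+d)!\,(r-d)!}{r!^2}\le e^{2d^2/r}.$$

By (11), $c_j\le\log2+d^2/r\le\varphi(r/n)$, where $\varphi(x)=K/(x\log^2(e/x))$ is integrable on $(0,1]$. Each block has only $O(\sqrt n/\log n)$ other sites, and for them $c_j\le\log\|G_n\|\le K\sqrt n$. Therefore

$$\sum_{j\in J}(c_j-T)_+\le\ell n\int_0^1(\varphi(x)-T)_+dx+o(n).$$

A large $T$ makes the first term at most $\eta n/3$. ∎

**Proof of Proposition 3.3:** Let $X$ have independent letters of law $p$, and write $O^\tau=GX+\tau Z$, with $Z$ standard Gaussian. By symmetry $p$ has mean zero and covariance $vI$ for some $v<\infty$.

Consider two observations $O^\tau,O^{\tau'}$ of length $n$ with independent noises. Along a singular direction of $G_n$ with singular value $g$, the mean conditional variance of $GX$ given $O^{\tau'}$ is at most $\min(vg^2,\tau'^2)$. The Gaussian entropy bound and part 1 of Lemma 4.1 give

$$I(X;O^\tau\mid O^{\tau'})\le Kn/\tau^2+K\sqrt n\,\log(1+\tau'^2/\tau^2). \tag{13}$$

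Put $e_r(\tau)=H(X_0\mid O^\tau_{<r})$. This decreases in $r$ to a limit $e(\tau)$, which is nondecreasing in $\tau$. By causality and the chain rule, $H(X_{<n}\mid O^\tau_{<n})=\sum_{r=1}^ne_r(\tau)$.

It is enough to show that $e(\tau)=0$ for all $\tau$. To see this, take $\tau'=n^{A+1}$ in (13), and let first $n$ and then $\tau$ tend to infinity. We obtain $H(X_{<n}\mid O^{\tau'}_{<n})=o(n)$. For the pair in the proposition, put $O'=GX'+\tau'Z$. Then

$$H(X'\mid X)\le H(X'\mid O')+I(X';O'\mid X)\le o(n)+\frac{E\|G(X'-X)\|^2}{2\tau'^2}=o(n).$$

Suppose, then, that $e(\tau_0)=\gamma_0>0$. Take $n=\ell Rm$ and $J$ as in Lemma 4.1, and let $\tau=\sqrt k\ge\tau_0$ for a large integer $k$. Below, $K$ depends only on $p$, $C$ and $\gamma_0$. The terms $o(n)$ refer to $m\to\infty$ with $R,\ell,k$ fixed.

On each block of $J$ place $k$ independent *messages*, each of law $p^m$. Give each message $X^\circ$ its own observation $F=G_mX^\circ+\tau Z^\circ$. Let $\mathbf F$ be the collection of these observations. Let $V$ be the sum of the messages, extended by zero outside $J$. With an independent $X\sim p^n$, put

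$$O=G(X+V)+\tau Z .$$

We bound $I(X,V;O\mid\mathbf F)$ in two ways.

*Upper bound.* Take a message $X^\circ$ on $[u,u+m)$, and put $O^\circ=G(X^\circ+X_{\ge u+m})+\tau Z$. The input here has independent letters on $[u,n)$, so the chain rule gives $H(X^\circ\mid O^\circ)\ge me(\tau)$. Also $H(X^\circ\mid F)=me(\tau)+o(m)$. Hence

$$I(X^\circ;O^\circ\mid F)=H(X^\circ\mid F)-H(X^\circ\mid O^\circ)+I(X^\circ;F\mid O^\circ)\le Km/k+o(m).$$

For the last term we kept only the part of $O^\circ$ in the block, which can only increase it, and used (13) with $\tau'=\tau$.

Apply the chain rule over the $k\ell$ messages. In each term, reveal all the other messages and $X_{<u+m}$. By independence this can only increase the term, as in the inequality of Kaimanovich and Vershik (1983). Thus $I(V;O\mid\mathbf F)\le Kn/R+o(n)$, and

$$I(X,V;O\mid\mathbf F)\le nH(p)+Kn/R+o(n). \tag{14}$$

*Lower bound.* We use decision feedback, as in Shamai, Ozarow and Wyner (1991). An orthogonal transformation reduces the columns of $G_n$ indexed by $J$ to a lower triangular matrix with diagonal $(e^{c_j})$. Therefore

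$$I(X,V;O\mid\mathbf F)\ge I(V;GV+\tau Z\mid\mathbf F)\ge\sum_{j\in J}\big[h(e^{c_j}V_j+\tau Z_j\mid\mathcal G_j)-h(\tau Z_j)\big], \tag{15}$$

where $\mathcal G_j$ consists of $\mathbf F$ and the letters of all messages before $j$.

Given $\mathcal G_j$, the $k$ summands of $V_j$ are independent. Their laws are independent copies of the posterior law of $X_0$ given $O^\tau_{<r}$, for some $r$. This posterior has mean entropy at least $\gamma_0$. Since $H(p)<\infty$, Fano's argument bounds the error of guessing $X_0$ away from zero, uniformly in $r$ and $\tau\ge\tau_0$. Restricting to a finite set of nearly full $p$-mass, we find a constant $\gamma=\gamma(p,\gamma_0)>0$ with the following property. There are two distinct points to each of which, with probability at least $\gamma$, the posterior simultaneously gives mass at least $\gamma$. By symmetry and irreducibility, there are three such pairs with linearly independent differences.

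Divide the summands into three nearly equal groups, one for each pair. With probability at least $1-K/k$, each group has at least $\gamma k/4$ summands that give both points of its pair mass at least $\gamma$. Each of these is, with probability $2\gamma$, a fair choice between the two points. Condition on which summands are fair choices and on the values of the rest. The binomial estimate in three independent directions gives

$$\max_xP(V_j=x\mid\mathcal G_j)\le Kk^{-3/2}.$$

On this event the density of $e^{c_j}V_j+\tau Z_j$ is at most $K\tau^{-3}(\tau^{-1}+e^{-c_j})^3$. Off the event its entropy is still at least $h(\tau Z_j)$. So the $j$th term of (15) is at least $3\min(c_j,\log\tau)-K$.

Choose $\ell$ and $T$ from Lemma 4.1, take $\log\tau\ge T$, and let $m\to\infty$. Then (14) and (15) give

$$3(C-\eta)\le H(p)+K/R .$$

For small $\eta$ and large $R$ this contradicts $H(p)<3C$. ∎

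**Proof of Proposition 3.4:** Keep one coordinate in which $\Delta_0\ne0$, and put $F(v)=\sum_{j<t}\Delta_je^{-jv}$. For $\operatorname{Re}\zeta\ge1$ we have $|F(1/\zeta)|\le2b|\zeta|^2$.

Let $P$ be the truncation of $G\Delta$ to degree below $t$. Then $\|P\|\le t^{A+1/2}$, and $\Delta$ is the truncation of $P/G$. Since $|1/G|\le1$ in the unit disc, every coefficient of $P/G$ is bounded by $\|P\|$.

Consider the arc $\zeta=1+\sqrt t\,e^{i\theta}$, $|\theta|\le\pi/4$. There $z=e^{-1/\zeta}$ satisfies $|z|\le e^{-c/\sqrt t}$ and $|1/G(z)|\le e^{-c\sqrt t}$. Bounding $P/G$ and its tail separately gives $|F(1/\zeta)|\le e^{-c\sqrt t}$ on the arc for large $t$, with $c$ depending only on $C$.

In the half-disc $\{\operatorname{Re}\zeta>1,\ |\zeta-1|<\sqrt t\}$, this arc has harmonic measure at least $c(\operatorname{Re}\zeta-1)/\sqrt t$ from any point with $|\zeta-1|\le\sqrt t/2$. The two-constants theorem, applied to $F(1/\zeta)/(2b\zeta^2)$, gives at those points

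$$|F(1/\zeta)|\le2b|\zeta|^2e^{-c(\operatorname{Re}\zeta-1)}.$$

Put $u=4/\sqrt s$. On the disc $|v-u|\le u/2$ we have $\operatorname{Re}(1/v)\ge\sqrt s/6$ and $|1/v|\le\sqrt s/2$. Hence $|F|\le Kse^{-c\sqrt s}$ there. The terms with $j\ge s$ contribute at most $K\sqrt s\,e^{-2\sqrt s}$. So the partial sum $F_s$ over $j<s$ obeys a bound of the same form.

Let $j_1,\dots,j_k$ be the sites in $[1,s)$ with $\Delta_j\ne0$. The operator $\prod_l(1+j_l^{-1}\,d/dv)$ sends $F_s$ to the constant $\Delta_0$. Cauchy's estimates at $u$ give

$$1\le|\Delta_0|\le2^kk!\,(2/u)^kKse^{-c\sqrt s}.$$

Thus $k\ge c\sqrt s/\log s\ge s^{2/5}$ for $s\ge s_0(b,C)$. ∎

**Proof of Proposition 3.5:** Put $\hat X=X+\xi$, and define

$$\mu_y(x)=\frac{p(x)q(y-x)}{\hat p(y)},\qquad\beta(y,\delta)=\sum_x\sqrt{\mu_y(x)\,\mu_{y+\delta}(x+\delta)} .$$

We claim that $\beta(y,\delta)\le e^{-\kappa}$ for some $\kappa>0$, all $y$, and all $0<|\delta|\le b$.

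Fix $\delta$, and consider $r(x)=p(x+\delta)/p(x)$ on the support of $p$. If $r\equiv0$, then $\beta=0$. Otherwise $r$ takes different values at two points $x_1,x_2$, since $p$ is not a positive geometric sequence along any ray. The tail bounds show that $\mu_y(x_1)$ and $\mu_y(x_2)$ are bounded below uniformly in $y$. Also $\mu_{y+\delta}(x+\delta)=\theta r(x)\mu_y(x)$ on the support of $p$, with $\theta$ independent of $x$. Hence

$$1-\beta(y,\delta)\ge c\inf_{\theta\ge0}\sum_{l=1}^2\big(1-\sqrt{\theta r(x_l)}\big)^2>0 .$$

There are finitely many $\delta$, so the claim follows.

Let $\mu_{\hat X}=\prod_j\mu_{\hat X_j}$. The chain rule for relative entropy gives

$$I(X;\Delta\mid\hat X)+\mathcal E\ge E\,\mathrm{KL}\big(\mathrm{law}(X\mid\Delta,\hat X)\,\|\,\mu_{\hat X}\big)\ge E\log\frac{\nu(X)}{\mu_{\hat X}(X)}$$

for any law $\nu$ depending on $(\Delta,\hat X)$. Take $\nu$ to be a product. At a site with $\hat X_j=y$ and $\Delta_j=\delta$, use the factor $\sqrt{\mu_y(x)\mu_{y+\delta}(x+\delta)}/\beta(y,\delta)$ if $0<|\delta|\le b$, and $\mu_y(x)$ otherwise. The right side becomes

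$$\sum_jE\Big[\mathbf 1_{\{0<|\Delta_j|\le b\}}\Big(\frac12\log\frac{\mu_{X_j'+\xi_j}(X_j')}{\mu_{X_j+\xi_j}(X_j)}-\log\beta(\hat X_j,\Delta_j)\Big)\Big].$$

On the indicated event the first logarithm is bounded, and it changes sign when $X$ and $X'$ are exchanged. Its contribution is therefore zero. Since $H(\Delta\mid\hat X)=H(\Delta\mid X)+I(X;\Delta\mid\hat X)$, part 1 follows.

For part 2 we use Marton's coupling. Let $Q_j$ be the law of $\hat X_j$ given $\hat X_{<j}$. Using fresh randomness, obtain $X_j^*$ from $\hat X_j$ by a maximal coupling of $Q_j$ with $\hat p$. Then $X^*\sim\hat p^{\,n}$, and $X^*$ is independent of $\Delta$ given $\hat X$. Moreover,

$$m_j:=P(X_j^*\ne\hat X_j\mid\hat X)=\Big(1-\frac{\hat p(\hat X_j)}{Q_j(\hat X_j)}\Big)_+ .$$

The inequality $u\log u-u+1\ge\frac u2(1-1/u)_+^2$ gives $E\sum_jm_j^2\le2\,\mathrm{KL}(\mathrm{law}(\hat X)\,\|\,\hat p^{\,n})\le2\mathcal E$. By the Cauchy–Schwarz inequality,

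$$\sum_jP(\Delta_j\ne0,\ X_j^*\ne\hat X_j)\le\sqrt{2\mathcal E\,E|\Delta|_0}. \tag{16}$$

Bounding $H(X^*+\Delta)$ by its cross-entropy with $\hat p^{\,n}$, we get

$$H(X^*\mid X^*+\Delta)=H(X^*)+H(\Delta\mid X^*)-H(X^*+\Delta)\ge H(\Delta\mid\hat X)+E\sum_j\log\frac{\hat p(X_j^*+\Delta_j)}{\hat p(X_j^*)} .$$

Each logarithm is bounded, and vanishes when $\Delta_j=0$. With $\hat X$ in place of $X^*$, the expectation is zero by exchangeability. By (16) it is therefore at least $-K\sqrt{\mathcal E\,E|\Delta|_0}$. Part 1 and the inequality $K\sqrt{xy}\le\kappa x/2+K^2y/(2\kappa)$ finish the proof. ∎

**Proof of Theorem 3.1, part 2:** Put $\lambda=(1+\varepsilon)\lambda_*$ and $\omega_*=\sqrt{2L}/\lambda$. Take a window of $m=\lfloor L^{12/5}\rfloor$ bases in the stretch, with Gram matrix $\Gamma'$. Even given all the other bases, the information in the trace about this window is at most $\frac32\log\det(I+\Gamma'/4\sigma^2)$.

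Fix $\eta=\varepsilon/4$ and $m'=(1+2\eta)m$. Let $\chi$ be the indicator of $[-\eta m,(1+\eta)m]$, convolved with a centered normal density of standard deviation $d=mL^{-3/5}$. Take $|\omega|\le\alpha\le2\omega_*$ and $v=i\omega+D\omega^2/2$, so that $m\operatorname{Re}v=O(L^{2/5})$.

The periodization of $\chi(x)e^{-xv}$ with period $m'$ equals $e^{-xv}+O(e^{-cL^{6/5}})$ on $[0,m]$. Its Fourier coefficient at frequency $\nu\in(2\pi/m')\mathbb Z$ has modulus at most

$$\exp\big(O(L^{2/5})-d^2(\nu+\omega)^2/2\big).$$

Dropping the frequencies $|\nu|>\alpha+L^{6/5}/m$ adds an error $O(e^{-cL^{6/5}})$.

Let $P\in\mathbb R^m$ be orthogonal to the remaining exponentials. This imposes at most $m'\alpha/\pi+O(L^{6/5})$ real conditions, and it implies $|P(e^{-v})|\le e^{-2L}\|P\|$ for $|\omega|\le\alpha$. For all other $\omega$ we use $|P(e^{-v})|\le\sqrt m\|P\|$. By (10),

$$P^T\Gamma'P/4\sigma^2\le\big(e^{-L}+Kme^{2L-\lambda^2\alpha^2}\big)\|P\|^2 .$$

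Apply the min–max principle as $\alpha$ runs over $[0,2\omega_*]$, and sum over the eigenvalues. This gives

$$\tfrac12\log\det(I+\Gamma'/4\sigma^2)\le\frac{m'}\pi\int_0^{\omega_*}\Big(L-\frac{\lambda^2\alpha^2}2\Big)d\alpha+O(L^{11/5})=m'C(\lambda)+o(m).$$

The information about the window is thus at most

$$\Big(\frac{1+\varepsilon/2}{1+\varepsilon}+o(1)\Big)m\log4 .$$

Its entropy given the trace is at least $cm$. By Fano's inequality, its average error probability is bounded below by a positive constant. Disjoint windows cover all but a vanishing fraction of the stretch, and the result follows. ∎
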